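# The Exact Worst-Case Rate of High-Dimensional Smooth Strongly Convex Optimization over a Power-Constrained Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a server that minimizes a smooth, strongly convex function with condition number $\kappa$. A remote agent evaluates gradients at the server's iterates and reports them over a noisy channel under an average power constraint. We determine the best worst-case convergence rate, over all encoders, power allocations and update rules, when the dimension is large compared with the horizon. The distance to the minimizer contracts per iteration by the factor $\rho\in(p,1)$ that solves
$$\kappa(1+p)(1-\rho)^2=(1-p)(1-p\rho).$$
For deterministic schemes and arbitrary bounded noise with $\mathrm{SNR}\ge e$, we have $p=\mathrm{SNR}^{-1/2}$. The same law holds with $p=2^{-b}$ for deterministic schemes that send $b$ bits per coordinate. It holds with $p=(1+\mathrm{SNR})^{-1/2}$ for Gaussian noise if the function may be chosen adaptively by a resisting oracle. A linear analog scheme attains the rate over both noisy channels. For the Linear Quadratic Regulator (LQR), started near the optimum and under bounded noise, this scheme keeps every gain stabilizing. When $\mathrm{SNR}\ge e$, its exponent is within a factor of two of the best deterministic one in high dimension.

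## I. Introduction

Policy gradient methods solve the LQR problem without a model of the plant [1]. In a networked implementation, one party measures the gradient and another updates the policy. Verma, Mitra, Ye and Gupta [2] studied this arrangement when the link is noisy and the transmitter has an average power budget. They fixed the encoder and the gradient descent update, optimized an upper bound over the power allocation, and obtained an $O(1/T)$ error after $T$ iterations for smooth Polyak–Łojasiewicz (PL) functions. Their work leaves a basic question open: how much convergence speed does a given channel cost when every part of the scheme may be redesigned?

For smooth, strongly convex functions, both extremes are understood. Over a perfect link, the best dimension-free contraction factor of a deterministic method is $1-\kappa^{-1/2}$. The triple momentum method [3] attains it, and Drori and Taylor [4] proved the matching lower bound. When $\kappa=1$, one gradient reveals the minimizer, and the task is to convey a fixed vector with feedback, as in [5]. We find the exact rate between these extremes.

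Two lines of work come closest. The first concerns exact gradients and rate-limited links. Lin, Kostina and Hassibi [6] obtained the factor $\max\{\frac{\kappa-1}{\kappa+1},2^{-b}\}$ in high dimension and proved it optimal within a class of gradient descent schemes. They also showed that momentum methods lose nothing above a finite bit rate. Their agent evaluates gradients at points of its own choosing, whereas the agent in [2] uses the policy issued by the server. Under that restriction, Ye, Mitra and Gupta [7] matched the exponent of gradient descent up to a constant factor above a rate threshold.

The second line determines orders of growth. Accelerated methods with compressed gradients have complexity proportional to $\sqrt\kappa$ times a compression parameter [8], and there are corresponding lower bounds for a restricted class of algorithms with worst-case compressors [9]. The information-theoretic bounds in [10], [11] concern stochastic oracles and polynomial rates. To our knowledge, no exact rate was known for unrestricted coding when gradients are evaluated at the server's iterates.

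**Outline and Contributions:** Section II describes the model. Section III gives an accelerated analog scheme (Theorem 1) and a matching high-dimensional converse (Theorem 2). The converse covers deterministic schemes on fixed functions for the bounded-noise and quantized channels, and a resisting oracle for the Gaussian channel. Theorem 3 treats functions whose regularity is only local. Section IV gives local upper and lower bounds for LQR (Theorem 4). The proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm. Logarithms are natural, and $\log^+=\max\{\log,0\}$. The letter $c$ denotes positive constants that depend only on $\kappa$ and $p$ and may change between occurrences. All maps are assumed measurable.

## II. Problem Formulation

**The LQR problem:** A stabilizable plant evolves as $\xi_{k+1}=A\xi_k+Bu_k+w_k$. The disturbances are i.i.d. with zero mean and covariance $\Sigma_w\succ0$. For $Q,R\succ0$ and a stabilizing policy $u_k=K\xi_k$, let $J(K)$ be the steady-state mean of $\xi_k^\top Q\xi_k+u_k^\top Ru_k$. Let $K^\star$ be its minimizer. The matrices $A,B,\Sigma_w$ are unknown.

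**Schemes:** Write $f$ for the objective and $x\in\mathbb R^d$ for its argument. For LQR, $f=J$ and $x$ lists the entries of $K$. Starting from a given $x_0$, a scheme takes the following steps for $t=0,\dots,T-1$.

1. The agent observes $\nabla f(x_t)$ and transmits $X_t$, an arbitrary function of all gradients and channel outputs seen so far.
2. The server receives $Y_t$ and chooses $x_{t+1}$ as an arbitrary function of $Y_0,\dots,Y_t$.

As in [2], the link from the server to the agent is noiseless.

**Communication Constraint:** We treat three channels, each summarized by a number $p\in(0,1)$.

- **(B) Bounded noise.** Here $Y_t=X_t+n_t\in\mathbb R^d$, where the $n_t$ are arbitrary vectors with $\|n_t\|\le\Delta$. Every run must satisfy $\sum_t\|X_t\|^2\le T\bar\sigma^2$. We assume $\mathrm{SNR}=\bar\sigma^2/\Delta^2>1$ and put $p=\mathrm{SNR}^{-1/2}$.
- **(G) Gaussian noise.** Here $Y_t=X_t+n_t$ with independent $n_t\sim N(0,\sigma_N^2I/d)$, and $\sum_t\mathbb E\|X_t\|^2\le T\bar\sigma^2$. We put $\mathrm{SNR}=\bar\sigma^2/\sigma_N^2$ and $p=(1+\mathrm{SNR})^{-1/2}$.
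- **(Q) Quantization.** Here $Y_t=X_t$ takes at most $2^{bd}$ values, and $p=2^{-b}$.

Model (B) captures almost sure guarantees, such as the stability guarantee in [2]. A guarantee that holds almost surely for all independent, zero-mean, bounded noises must hold for every bounded sequence, because independent signs $\pm n_t$ reproduce that sequence with positive probability.

**Problem considered:**

**Problem $\mathcal P_0$.** Find the fastest rate at which a scheme can drive $K_T$ to $K^\star$.

## III. Optimization Problem

**Optimization setup:** We first replace $J$ by a general function.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\kappa=L/\mu>1$. Its minimizer satisfies $\|x_0-x^\star\|\le D$. Both parties know $\mu,L,D$ and $T$.

In models (B) and (Q), schemes are deterministic. The error of a scheme is the largest value of $\|x_T-x^\star\|^2$ over all such functions and, in (B), all noise sequences.

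In model (G), schemes may be randomized. The error is the largest value of $\mathbb E\|x_T-x^\star\|^2$ over *resisting oracles* [12]. Such an oracle answers after seeing the iterates so far, without knowing future noise. At the end it must exhibit a function that satisfies Assumption 1 and agrees with all its answers. The power constraint must hold against every such oracle. A fixed function is a special case.

**Problem $\mathcal P_1$.** Determine the decay rate of $\mathcal E(T,d)$, the infimum over schemes of the error divided by $D^2$.

Define
$$\rho=1-\frac{2(1-p)}{\sqrt{p^2+4\kappa(1+p)}-p}.$$
This is the unique root in $(p,1)$ of
$$\kappa(1+p)(1-\rho)^2=(1-p)(1-p\rho).\tag{1}$$

**Proposed Scheme:** Set
$$\beta=\frac{1-\rho}{1-p},\qquad z=\frac{\rho-p}{1-p\rho},\qquad \alpha=\frac2{2+p+z},\qquad \Lambda=\frac z{p\alpha}.$$
The first three numbers lie in $(0,1)$. Let $(\theta,\nu)=(1,\Delta)$ in model (B), and $(\theta,\nu)=(1-p^2,(1-p^2)\sigma_N)$ in model (G). Put $\gamma^2=7\kappa^2D^2/(\beta^2\Lambda\nu^2)$.

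The server keeps an estimate $\hat x_t$ of the minimizer and an offset $m_t$, which also predicts the scaled gradient. The agent transmits the prediction error plus a filtered correction for past channel errors.

> **Algorithm 1**
>
> **Initialization:** $\hat x_0=x_0$ and $m_0=o_0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> **At the agent:** Compute $g_t=m_t-\nabla f(x_t)/\mu$. If $t\ge1$, set
> $$o_t=\rho^2o_{t-1}+\tfrac{\rho(1+z)}2\big(\rho(g_{t-1}-\hat s_{t-1})-p\,g_t\big).$$
> Form $s_t=g_t+\alpha o_t$ and transmit $X_t=s_t/(\gamma\rho^t)$.
>
> **At the server:** Decode $\hat s_t=\theta\gamma\rho^tY_t$ and set
> $$\hat x_{t+1}=\hat x_t+\beta\hat s_t,\qquad m_{t+1}=\rho^2\Big(m_t-\tfrac{\kappa\beta z}{\kappa-1}\hat s_t\Big).$$
> Issue $x_{t+1}=\hat x_{t+1}+m_{t+1}$, except that $x_T=\hat x_T$.

With $p=0$ and $\hat s_t=s_t$, the updates reduce to the triple momentum method [3]. The growing transmit gain follows [5], and the correction $o_t$ is a form of error feedback (see [6]).

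### A. Global Constraints

**Theorem 1 (Achievability).** *Let Assumption 1 hold.*

*(i) In model (B), in every dimension, Algorithm 1 meets the power constraint and satisfies*
$$\|x_T-x^\star\|^2\le c\,T\rho^{2T}D^2.$$

*(ii) In model (G), the same statements hold in expectation. They remain true for any noise whose conditional mean is zero and whose conditional second moment is at most $\sigma_N^2$.*

*(iii) In model (Q), for all sufficiently large $d$, a quantized version satisfies $\|x_T-x^\star\|^2\le c\,(\rho+c\log d/d)^{2T}D^2$.*

**Theorem 2 (Converse).** *Consider model (G), model (Q), or model (B) with $\mathrm{SNR}\ge e$. If $d\ge2T+7$, then*
$$\mathcal E(T,d)\ge\tfrac34\big(\rho e^{-\varepsilon}\big)^{2T},\qquad \varepsilon=c\,\frac{T+\log d}{d}.$$
*This holds even if the agent also observes the values $f(x_t)$.*

**Corollary 1.** *In each of these three cases, $\mathcal E(T,d)^{1/(2T)}\to\rho$ whenever $T\to\infty$ and $T/d\to0$.*

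The gap $f(x_T)-f(x^\star)$ lies between $\mu/2$ and $L/2$ times the squared distance, so its optimal factor is $\rho^2$.

**Discussion:** As $p\to0$, equation (1) gives the classical factor $1-\kappa^{-1/2}$. As $\kappa\to1$, it gives the communication limit $p$. Otherwise $\rho$ is strictly larger than both. In contrast with the model of [6], no finite power or bit rate removes the loss.

For large $\kappa$,
$$1-\rho\sim\frac{1-p}{\sqrt{(1+p)\kappa}}.$$
The channel then multiplies the iteration count by $\sqrt{1+p}/(1-p)$. This factor is about $2.45$, $1.49$ and $1.10$ at one, two and four bits per coordinate.

Theorem 2 allows the agent to save energy and spend it adaptively, so no power allocation improves on $\rho$. Algorithm 1 increases its *gain* geometrically while its signal shrinks. We bound only its total energy, which is what the average power constraint of [2] requires.

### B. Locally Constrained Functions

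**Theorem 3.** *Consider model (B). There is $c_1=c_1(\kappa,p)$ with the following property. Suppose $\|x_0-x^\star\|\le D$, and $f$ is $\mu$-strongly convex and $L$-smooth on the ball of radius $3c_1D$ around its minimizer $x^\star$. Then Theorem 1(i) holds, and $\|x_t-x^\star\|\le c_1D$ for every $t$.*

Theorems 1 and 3 are proved in Appendix A, and Theorem 2 in Appendix B.

## IV. Application to the LQR Problem

The Hessian of $J$ at $K^\star$ is the positive definite form
$$E\mapsto2\operatorname{tr}\big(E^\top(R+B^\top P^\star B)E\,\Sigma^\star\big),$$
where $P^\star$ solves the Riccati equation and $\Sigma^\star$ is the optimal state covariance. This follows from the gradient formula in [1]. If $\mu$ and $L$ strictly bracket its spectrum, the next assumption holds whenever $D$ is small and $\|K_0-K^\star\|\le D$.

**Assumption 2.** We have $\|K_0-K^\star\|\le D$. Every gain $K$ within $3c_1D$ of $K^\star$ is stabilizing and satisfies $\mu I\preceq\nabla^2J(K)\preceq LI$.

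**Theorem 4.** *Consider Problem $\mathcal P_0$ in model (B).*

*(i) Under Assumption 2, Algorithm 1 meets the power constraint, issues only stabilizing gains, and satisfies*
$$J(K_T)-J(K^\star)\le c\,LD^2\,T\rho^{2T}.$$

*(ii) Let $\mathrm{SNR}\ge e$ and $0<\omega<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Let $D$ be small enough in terms of $\kappa,p,\omega$, and let $d\ge2T+7$. For every deterministic scheme there are a single-input plant with $d$ states, satisfying Assumption 2 with $K_0=0$, and an admissible noise sequence such that*
$$\|K_T-K^\star\|\ge(1-\omega)D\Big(e^{-\varepsilon}\,\frac{\omega+p}{1+\omega p}\Big)^T,$$
*where $\varepsilon$ is as in Theorem 2.*

As $\omega$ approaches its upper limit, $\frac{\omega+p}{1+\omega p}$ tends to a number that is at least $\rho^2$ (Appendix C). Theorem 4 therefore determines the local, high-dimensional LQR exponent within a factor of two.

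## V. Conclusion

Equation (1) gives the exact high-dimensional, worst-case rate of smooth strongly convex optimization in the three models of Corollary 1. Several cases remain open. If the function is fixed in advance and the noise or the scheme is random, our converse does not apply, and a better expected rate may be possible. We also do not determine the exact rate for model (B) with $\mathrm{SNR}<e$, for the larger PL class of [2], or for LQR.

## Appendix A: Proofs of Theorems 1 and 3

Scale and translate so that $\mu=1$ and $x^\star=0$. Write $q=1/\kappa$, $\ell=\kappa-1$ and $\Lambda'=1-z\alpha$. The definitions and (1) give
$$q=\beta(1-z),\qquad \beta^2(1-p^2)=q(1-p\rho),\qquad 1-\rho^2=(2\beta-q)(1-p\rho),\tag{2}$$
$$\rho(1+pz)=p+z,\qquad q/\beta^2=1+pz.\tag{3}$$

**A potential function.** The function $h(x)=f(x)-f(0)-\|x\|^2/2$ is convex and $\ell$-smooth. It satisfies the standard inequality [13, Theorem 2.1.5]
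$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\tfrac1{2\ell}\|\nabla h(x)-\nabla h(x')\|^2.\tag{4}$$
For $t<T$, define
$$a_t=x_t-\nabla f(x_t),\qquad b_t=x_t-q\nabla f(x_t),\qquad \psi_t=q\big(\ell h(x_t)-\tfrac12\|a_t\|^2\big).$$
Since $\nabla h(x_t)=-a_t$, inequality (4) for the pair $(x_i,x_j)$ reads
$$\psi_i\ge\psi_j-\langle a_j,b_i-b_j\rangle.$$
At the minimizer, $a$, $b$ and $\psi$ all vanish. Hence
$$0\le\psi_t\le-\langle a_t,b_t\rangle,\qquad \psi_t-\psi_{t-1}\le-\langle a_t,b_t-b_{t-1}\rangle.$$
Combining the two upper bounds with weights $1-\rho^2$ and $\rho^2$ gives
$$\psi_t-\rho^2\psi_{t-1}\le-\langle a_t,b_t-\rho^2b_{t-1}\rangle.\tag{5}$$
Define the nonnegative quantities
$$U_t=\|\hat x_t+\beta(g_t+o_t)\|^2+\psi_t+\beta^2\Lambda'\|o_t\|^2,$$
$$W_t=U_t+\beta^2\Lambda p^2\|s_t\|^2,\qquad V_t=U_t+\beta^2\Lambda\|s_t-\hat s_t\|^2.$$

**Lemma 1.** *For arbitrary decoded vectors $\hat s_t$,*
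$$W_0\le\bar W:=7\kappa^2D^2,\qquad W_t\le\rho^2V_{t-1}\quad(t\ge1),\qquad \|\hat x_{t+1}\|^2\le cV_t.$$

*Proof.* The first bound follows from $\|g_0\|\le\kappa D$, $\psi_0\le\kappa D^2/2$ and $\Lambda p^2\le2$. The third follows from
$$\hat x_{t+1}=\big[\hat x_t+\beta(g_t+o_t)\big]-\beta(s_t-\hat s_t)-\beta(1-\alpha)o_t.$$

For the second, drop the subscript $t$ from $\hat x,g,o$, and put
$$\delta=\rho(g_{t-1}-\hat s_{t-1})-pg,\qquad \zeta=\rho o_{t-1}.$$
Then $o=\rho\big(\frac{1+z}2\delta+\zeta\big)$. We also have $a_t=\hat x+g$ and $b_t=\hat x+(1-q)m_t+qg$. The server's updates and the identity $\beta z=\beta-q$ give
$$b_t-\rho^2b_{t-1}=(1-\rho^2)\hat x+q\big((1-p\rho)g-\rho\delta\big).$$
By (5),
$$\begin{aligned}W_t-\rho^2V_{t-1}\le{}&\|\hat x+\beta(g+o)\|^2-\|\rho\hat x+\beta(pg+\delta+\zeta)\|^2\\&-\big\langle\hat x+g,\ (1-\rho^2)\hat x+q((1-p\rho)g-\rho\delta)\big\rangle\\&+\beta^2\Lambda\big(p^2\|g+\alpha o\|^2-\|pg+\delta+\alpha\zeta\|^2\big)\\&+\beta^2\Lambda'\big(\|o\|^2-\|\zeta\|^2\big).\end{aligned}$$
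The coefficients of $\|\hat x\|^2$, $\langle\hat x,g\rangle$ and $\|g\|^2$ vanish by (2). The remaining vector paired with $\hat x$ is
$$2\beta o-2\beta\rho(\delta+\zeta)+q\rho\delta=0.$$
By (3), the remaining vector paired with $2\beta^2g$ is
$$(p+z)\Big(\tfrac{1+z}2\delta+\zeta\Big)-p(\delta+\zeta)+\tfrac{p+z}2\delta-\tfrac z\alpha(\delta+\alpha\zeta),$$
which is zero by the choice of $\alpha$. What is left is $\beta^2$ times
$$(1+pz\alpha+\Lambda')\|o\|^2-\|\delta+\zeta\|^2-\Lambda\|\delta+\alpha\zeta\|^2-\Lambda'\|\zeta\|^2.\tag{6}$$
The vector $o/\rho$ is the average of $\delta+\zeta$, $\delta/\alpha+\zeta$ and $\zeta$ with weights $\frac12$, $\frac{z\alpha}2$ and $\frac{\Lambda'}2$. By convexity,
$$2\|o\|^2\le\|\delta+\zeta\|^2+\tfrac z\alpha\|\delta+\alpha\zeta\|^2+\Lambda'\|\zeta\|^2.$$
Since $1+pz\alpha+\Lambda'\le2$ and $z/\alpha\le\Lambda$, expression (6) is nonpositive. ∎

Lemma 1 holds on every sample path, so it applies to the function exhibited by a resisting oracle.

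**Proof of Theorem 1(i) and (ii).** Let $N_t=\|s_t-\hat s_t\|^2/(\gamma\rho^t)^2$. Since $\beta^2\Lambda\gamma^2=\bar W/\nu^2$, summing Lemma 1 gives
$$\rho^{-2t}V_t\le\frac{\bar W}{\nu^2}\Big(\nu^2+\sum_{j\le t}\big(N_j-p^2\|X_j\|^2\big)\Big).\tag{7}$$
The left side is at least $\bar WN_t/\nu^2$. Taking $t=T-1$, we obtain
$$p^2\sum_{j<T}\|X_j\|^2\le\nu^2+\sum_{j<T-1}N_j.\tag{8}$$

In model (B), $N_j=\|n_j\|^2\le\Delta^2$. By (8), the total energy is at most $T\Delta^2/p^2=T\bar\sigma^2$. By (7),
$$V_t\le(t+2)\rho^{2t}\bar W.\tag{9}$$

For random noise, $N_j=\|p^2X_j-(1-p^2)n_j\|^2$, so $\mathbb EN_j\le p^4\mathbb E\|X_j\|^2+\nu^2$. These moments are finite by induction, using (8) for shorter horizons. Now (8) gives
$$p^2(1-p^2)\sum_{j<T}\mathbb E\|X_j\|^2\le T\nu^2,$$
which is the power constraint. It follows that $\sum_{j<T}\mathbb EN_j\le T\nu^2/(1-p^2)$. Hence (7) gives $\mathbb EV_{T-1}\le cT\rho^{2T}D^2$.

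In both cases, the last bound of Lemma 1 completes the proof. ∎

**Proof of Theorem 1(iii).** We use Rogers' theorem [14, Theorem 3]: for $d\ge9$ and $R>1$, a ball of radius $R$ in $\mathbb R^d$ can be covered by at most $c_0d^{5/2}R^d$ unit balls, where $c_0$ is an absolute constant.

Let $p'=p\,(ec_0d^{5/2}(d^2+1))^{1/d}$, which is below $1$ for large $d$. Run the recursions with all parameters computed from $p'$, and call the resulting rate $\rho'$. Suppose both parties know a bound $W_t\le w_t$, starting with $w_0=\bar W$. Then $\|s_t\|\le M_t$, where $M_t^2=w_t/(\beta^2\Lambda p'^2)$.

For each $j=0,\dots,d^2$, cover the centered ball of radius $M_te^{-j/d}$ by balls whose radius is $p'e^{-1/d}$ times as large. In total this needs at most $p^{-d}=2^{bd}$ centers. The agent picks the smallest centered ball containing $s_t$ and sends the nearest center $\hat s_t$ of its cover. Then
$$\|s_t-\hat s_t\|^2\le p'^2\big(\|s_t\|^2+e^{-2d}M_t^2\big).$$
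Hence $V_t\le(1+e^{-2d})w_t$, and Lemma 1 lets us take $w_{t+1}=\rho'^2(1+e^{-2d})w_t$. Since $\rho'=\rho+O(\log d/d)$, the claim follows. ∎

**Proof of Theorem 3.** Suppose (4) holds for all pairs among $x^\star,x_0,\dots,x_t$. By (9) and Lemma 1, $V_j,W_j\le cD^2$ for all $j\le t$. Thus $\|\hat s_j\|,\|\hat x_{j+1}\|\le cD$. The recursion for $m_j$ is stable, so $\|x_{t+1}\|\le c_1D$ for a constant $c_1\ge1$ independent of $t$.

Inequality (4) is proved by evaluating the convex lower bound from $x'$ and the quadratic upper bound from $x$ at the point $x-(\nabla h(x)-\nabla h(x'))/\ell$. If $\|x\|,\|x'\|\le c_1D$, this point has norm at most $3c_1D$. So (4) extends to pairs involving $x_{t+1}$, and induction completes the proof. ∎

## Appendix B: Proof of Theorem 2

Classical lower bounds reveal a new orthogonal direction after every query [12], [13]. Our oracle instead hides a single random direction and rotates it only as far as each query forces. The channel limits the total rotation. The hard function is a smoothed maximum of affine functions, in the spirit of [4], [15], built on these correlated directions.

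**The hidden direction.** Take $x_0=0$ and $\mu=1$. Here we work in $\mathbb R^{d'}$ with $d'=d$. Appendix C uses the same construction on the first $d'=d-1$ coordinates.

Choose orthonormal vectors $q_1,\dots,q_T$ successively, by a fixed rule that depends only on the iterates so far, such that
$$x_t\in\mathcal Q_t:=\operatorname{span}(q_1,\dots,q_t).$$
Let $v_0$ be uniform on the unit sphere. Define unit vectors $v_t\perp\mathcal Q_t$ by
$$v_{t-1}=\tau_tq_t+p_tv_t,\qquad p_t\ge0,\qquad \tau_t^2+p_t^2=1.\tag{10}$$
If $p_t=0$, choose $v_t$ by a fixed rule. The product $\Pi=p_1\cdots p_T$ is the distance from $v_0$ to $\mathcal Q_T$.

**Lemma 2.** *Assume the hypotheses of Theorem 2. Suppose the answer of an admissible oracle at time $t$ is determined by $v_0,x_0,\dots,x_t$. Then, for a suitable choice of noise in model (B),*
$$\mathbb E\sum_{t=1}^T\log p_t\ge T(\log p-\varepsilon).$$

*Proof.* Put $C=\log(1/p)$. We first show that the mutual information satisfies
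$$I(v_0;\mathcal Q_T)\le T(dC+c\log d).\tag{11}$$

In model (Q), there are at most $e^{TdC}$ output sequences, which gives (11).

In model (G), condition on the scheme's random seed. The chain rule, the Gaussian maximum entropy bound and Jensen's inequality give
$$I(v_0;\mathcal Q_T)\le\sum_t\tfrac d2\log\big(1+\mathbb E\|X_t\|^2/\sigma_N^2\big)\le TdC.$$

In model (B), let $j_t=\lceil d\log^+(\|X_t\|/\Delta)\rceil$. If $j_t=0$, the noise moves $X_t$ to zero. Otherwise it moves $X_t$ to a center of a fixed cover of the ball of radius $\Delta e^{j_t/d}$ by balls of radius $\Delta$. By Rogers' theorem, $c_0d^{5/2}e^{j_t}$ centers suffice. For $S\ge e$ and $x\ge0$,
$$\log^+x\le\log S+x/S-1.$$
Apply this with $S=\mathrm{SNR}$ and $x=\|X_t\|^2/\Delta^2$. The power constraint then gives $\sum_tj_t\le T(1+dC)$. There are at most $(e(2+dC))^T$ such sequences $(j_t)$. So the number of output sequences is at most $e^{T(dC+c\log d)}$, which proves (11).

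If $v_0$ were independent of $\mathcal Q_T$, then $\Pi^2$ would have the $\mathrm{Beta}(\frac{d'-T}2,\frac T2)$ distribution. With $\lambda=d'-T-2$, we would have
$$\mathbb E_{\rm ind}\,\Pi^{-\lambda}=\frac{\Gamma(d'/2)}{\Gamma(\frac{d'-T}2)\,\Gamma(1+T/2)}\le d^{T/2}.$$
The Donsker–Varadhan inequality therefore gives
$$\lambda\,\mathbb E\log(1/\Pi)\le I(v_0;\mathcal Q_T)+\tfrac T2\log d.$$
Since $\lambda\ge d-T-3\ge d/2$, the lemma follows from (11). ∎

Call a function $r:[0,1]\to(0,1]$ *regular* if $\log r(\pi)$ is a convex function of $\log\pi$ with slope in $[0,1]$. For regular $r$, the tangent line at $\log p$, Lemma 2 and Jensen's inequality give
$$\mathbb E\prod_{t=1}^Tr(p_t)^2\ge\big(r(p)e^{-\varepsilon}\big)^{2T}.\tag{12}$$

**Lemma 3.** *There is a regular function $r$ with $r(p)=\rho$, $r(1)=1$ and $r(\pi)\ge\pi$, such that for $\pi<1$ the value $r=r(\pi)$ satisfies*
$$\beta z(1-\pi r)+(1-z)\frac{(1-\pi r)^2}{1-\pi^2}=1-r^2.\tag{13}$$

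*Proof.* For $w\in(\beta,1]$, put
$$y=\sqrt{zw(w-\beta)},\qquad \pi=\frac{1-w}y,\qquad r=y+\pi w.$$
As $w$ increases, $\pi$ decreases strictly from $\infty$ to $0$. Restricting to $\pi\le1$ defines $r(\pi)$. Since $w+\pi y=1$,
$$r-\pi=(1-\pi^2)y,\qquad 1-\pi r=(1-\pi^2)w,\qquad 1-r^2=(1-\pi^2)(w^2-y^2).$$
Also $w^2-y^2=\beta zw+(1-z)w^2$. These identities give (13) and $\pi\le r\le1$. The choice $w=\frac{1-p\rho}{1-p^2}$ gives $y=zw$, $\pi=p$ and $r=\rho$.

It remains to check regularity. Let $M=z(w-\beta)+1-w$, so that $r=wM/y$. Differentiating in $w$ gives
$$\frac{d\log r}{d\log\pi}=\frac{F+G}{F+1},\qquad F=\frac{\beta(1-w)}{2(w-\beta)},\qquad G=\frac{(1-z)w(1-w)}M.$$
Here $F\ge0$ and $0\le G<1$, so the slope lies in $[0,1]$ and increases with $F$ and $G$. Clearly $F$ decreases in $w$. For $G$,
$$\frac{d\log G}{dw}=\frac1w-\frac{z(1-\beta)}{(1-w)M}.$$
The condition $\pi\le1$ says that $(1-w)^2\le zw(w-\beta)$. Therefore
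$$(1-w)M\le z(w-\beta)\le zw(1-\beta),$$
so $G$ also decreases in $w$. The slope thus increases with $\pi$. ∎

**The hard function.** Let $\eta=1/(1-z)$ and $r_t=r(p_t)$. Define
$$Z_0=D/\sqrt\eta,\qquad Z_t=r_tZ_{t-1},\qquad \chi_t=Z_{t-1}(1-p_tr_t)/\tau_t,$$
with $\chi_t=0$ if $\tau_t=0$. For $0\le t\le T$, put
$$a_t=\sum_{j\le t}\chi_jq_j+\eta Z_tv_t.$$
Take a unit vector $v'$ orthogonal to $\mathcal Q_T$ and $v_T$, and put
$$a_{T+1}=x^\star:=\sum_{j\le T}\chi_jq_j+Z_Tv_T+\sqrt{\eta z(1-\beta)}\,Z_Tv'.$$
Let $\delta_t=\langle a_t-a_{t+1},a_t\rangle$. With $\ell=\kappa-1$, set $\varphi_0=0$ and $\varphi_{t+1}=\varphi_t-\delta_t/\ell$. For a probability vector $\lambda$ on $\{0,\dots,T+1\}$, write $a_\lambda=\sum_j\lambda_ja_j$. Define
$$f(x)=\frac{\|x\|^2}2+\max_\lambda\Big\{\sum_j\lambda_j\varphi_j-\langle a_\lambda,x\rangle-\frac{\|a_\lambda\|^2}{2\ell}\Big\}.$$
The maximum is the conjugate of a $(1/\ell)$-strongly convex function, evaluated at $-x$. So $f$ is $1$-strongly convex and $\kappa$-smooth, and $\nabla f(x)=x-a_\lambda$ for any maximizer $\lambda$. A vector $\lambda$ is a maximizer exactly when it is supported on indices that maximize the score
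$$S_j=\varphi_j-\langle a_j,\ x+a_\lambda/\ell\rangle.$$

**Step 1: the oracle can answer causally.** The vector $a_t-a_{t+1}$ is orthogonal to $\mathcal Q_t$. By (10), its inner product with $v_t$ is $\eta zZ_t(1-p_{t+1}r_{t+1})$ for $t<T$, and $\eta zZ_T$ for $t=T$. Both are nonnegative, and
$$\delta_t=\eta^2zZ_t^2(1-p_{t+1}r_{t+1})\quad(t<T),\qquad \delta_T=\eta^2zZ_T^2.\tag{14}$$
For $i\le t$, the projection of $a_i$ onto $\mathcal Q_t^\perp$ is $\eta Z_ip_{i+1}\cdots p_t\,v_t$. Its coefficient is at most $\eta Z_t$ because $p_j\le r_j$. Hence
$$\langle a_t-a_{t+1},a_i\rangle\le\delta_t\qquad(i\le t).\tag{15}$$

Now let $x\in\mathcal Q_t$, and let $\lambda$ be optimal among vectors supported on $\{0,\dots,t\}$. For every $j\ge t$, (15) gives
$$S_j-S_{j+1}=\big(\delta_j-\langle a_j-a_{j+1},a_\lambda\rangle\big)/\ell\ge0.$$
Thus $\lambda$ is a global maximizer. Consequently $f(x_t)$ and $\nabla f(x_t)$ depend only on $a_0,\dots,a_t$, and these are determined by $v_0,x_0,\dots,x_t$.

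**Step 2: $x^\star$ is the minimizer.** Backward induction in (10) gives $\langle x^\star,v_t\rangle=Z_t$. Let $E_t$ be the squared distance from $x^\star$ to $\mathcal Q_t$. Then
$$E_T=\eta(1-\beta z)Z_T^2,\qquad E_t=\chi_{t+1}^2+E_{t+1},\qquad \langle a_t-x^\star,x^\star\rangle=\eta Z_t^2-E_t.$$
By (2), $\eta/\kappa=\beta$. Equations (13) and (14) therefore give
$$\delta_t/\kappa+\chi_{t+1}^2=\eta(Z_t^2-Z_{t+1}^2)\quad(t<T),\qquad \delta_T/\kappa+E_T=\eta Z_T^2.$$
When $p_{t+1}=1$, both sides of the first identity are zero. Summing, we get
$$\frac1\kappa\sum_{j=t}^T\delta_j+E_t=\eta Z_t^2.\tag{16}$$
Take $x=x^\star$, and let $\lambda$ be the point mass at $T+1$. For every $t\le T$, (16) gives
$$\ell(S_{T+1}-S_t)=\kappa\langle a_t-x^\star,x^\star\rangle-\sum_{j=t}^T\delta_j=0.$$
So $\lambda$ is a maximizer and $\nabla f(x^\star)=0$. Equation (16) also gives $\|x^\star\|^2=E_0\le\eta Z_0^2=D^2$. Thus $f$ satisfies Assumption 1, and the oracle is admissible.

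**Step 3: the error.** Since $x_T\in\mathcal Q_T$,
$$\|x_T-x^\star\|^2\ge E_T=(1-\beta z)D^2\prod_{t=1}^Tr(p_t)^2.$$
We have $z\le\frac{\rho-p}{1-p}=1-\beta$, so $\beta z\le\frac14$. By (12), the expected error is at least $\frac34D^2(\rho e^{-\varepsilon})^{2T}$. This proves the theorem for model (G).

In models (B) and (Q), each value of $v_0$ determines one function and one noise sequence. A deterministic scheme has the same run on that fixed function as it has against the oracle. For some $v_0$, the error is at least the average. ∎

## Appendix C: Proof of Theorem 4

Part (i) follows from Theorem 3 and $L$-smoothness.

For part (ii), write a gain as $K=(k^\top,k_0)$ with $k\in\mathbb R^{d-1}$. Apply construction (10) to the $k$-components of the iterates.

**A hard quadratic.** We adapt the classical chain quadratic [13] to the directions in (10). Put $e_t=-p_tq_t+\tau_tv_t$. This unit vector is orthogonal to $\mathcal Q_{t-1}$ and $v_{t-1}$, so $v_0,e_1,\dots,e_T$ are orthonormal. Define a linear map by $Sq_t=e_t$ and $S=0$ on $\mathcal Q_T^\perp$. Then $\|S\|_{\rm op}\le1$ and $S^\top v_0=0$. Let
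$$H=(I-\omega S)^\top(I-\omega S),\qquad \bar b=(1-\omega)Dv_0,$$
$$k^\star=H^{-1}\bar b=(I-\omega S)^{-1}\bar b.$$
The spectrum of $H$ lies in $[(1-\omega)^2,(1+\omega)^2]$, and $\|k^\star\|\le D$. Moreover,
$$Hq_t=(1+\omega^2)q_t-\omega e_t-\omega\sum_{j\le t}\langle q_t,e_j\rangle q_j,$$
so the action of $H$ on $\mathcal Q_t$ is determined at time $t$.

Let $r(\pi)=\frac{\omega+\pi}{1+\omega\pi}$, $Z_0=(1-\omega)D$ and $Z_t=r(p_t)Z_{t-1}$. Direct substitution gives
$$(I-\omega S)\frac{Z_{t-1}\tau_t}{1+\omega p_t}q_t=Z_{t-1}v_{t-1}-Z_tv_t.$$
Summing over $t$ and using $Sv_T=0$ shows that the projection of $k^\star$ onto $\mathcal Q_T^\perp$ is $Z_Tv_T$. The function $r$ is regular because
$$\frac{d\log r}{d\log\pi}=\frac{1-\omega^2}{1+\omega^2+\omega(\pi+1/\pi)}.$$

**Realization as a plant.** For $D<1/2$, take $Q=I$, $R=1$ and
$$A=\begin{pmatrix}0&0\\-2k^{\star\top}&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad \Sigma_w=\begin{pmatrix}H&0\\0&1-4\bar b^\top k^\star\end{pmatrix}.$$
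A gain is stabilizing exactly when $|k_0|<1$. A report of instability therefore reveals nothing about $v_0$. Computing the stationary covariance gives
$$J(K)=\operatorname{tr}H+k^\top Hk+\frac{1+k_0^2}{1-k_0^2}\big(1+k^\top Hk-4\bar b^\top k\big).$$
Thus $K^\star=(k^{\star\top},0)$. The gradient is determined by $K$, $Hk$ and $\bar b$, so it can be supplied causally.

On the ball of radius $3c_1D$ around $K^\star$, the Hessian differs from $\operatorname{diag}(4H,4)$ by $O(D)$ in operator norm, uniformly in $d$. Since $(\frac{1+\omega}{1-\omega})^2<\kappa$, a common rescaling of $Q$ and $R$ ensures Assumption 2 for small $D$.

We have $\|K_T-K^\star\|\ge Z_T$. Inequality (12) and the last paragraph of Appendix B now prove part (ii). ∎

**Comparison of the exponents.** Let $\rho_Q$ be the value of $\frac{\omega+p}{1+\omega p}$ at $\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. By (1),
$$\frac{1-\rho_Q}{1+\rho_Q}=\frac{1-p}{(1+p)\sqrt\kappa}\le1-\rho\le\frac{1-\rho^2}{1+\rho^2}.$$
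Hence $\rho_Q\ge\rho^2$, as claimed in Section IV.
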